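# Near-best m-term approximation with respect to compactly supported wavelet systems in L_1 and L_∞ in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In $L_1$ and $L_\infty$, keeping the $m$ largest wavelet coefficients can lose a factor of order $m$ against best $m$-term approximation. Oswald asked, for the Haar system, whether a method of low complexity can do better. We treat all biorthogonal wavelet systems on the $d$-dimensional torus with dyadic dilation and bounded, compactly supported primal and dual generators. For a function given at resolution $N$, we compute an approximation with at most $m$ terms whose error is within a constant factor of the best $m$-term error. This takes $\mathrm O(N\log^4N)$ real arithmetic operations in $L_\infty$ and $\mathrm O(N\log^\gamma N)$ in $L_1$. The constants and $\gamma$ depend only on the system. For general compactly supported wavelets, the polynomial-time methods known so far guarantee only a factor of order $\min(m,\log N)$.

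## 1 Introduction

Let $X$ be a real Banach space spanned by a countable bounded system $\Phi=\{\phi_\lambda,\ \lambda\in I\}$. We assume that $\Phi$ has biorthogonal functionals $\Psi=\{\psi_\lambda,\ \lambda\in I\}$ with $\|\psi_\lambda\|_{X'}\le M$, and write $\hat f_\lambda:=\langle\psi_\lambda,f\rangle$. For finite $\Lambda\subset I$, put

$$V_\Lambda:=\operatorname{span}\{\phi_\lambda,\ \lambda\in\Lambda\},\qquad S_\Lambda f:=\sum_{\lambda\in\Lambda}\hat f_\lambda\phi_\lambda .$$

The union of the $V_\Lambda$ with $\#\Lambda\le m$ is the set $\Sigma_m$ of *$m$-term polynomials*. The *greedy algorithm* returns $G_mf=S_\Lambda f$, where $\Lambda$ indexes $m$ coefficients of largest modulus. The best $m$-term error and the worst-case loss of $G_m$ are

$$\sigma_m(f)_X:=\inf_{g\in\Sigma_m}\|f-g\|_X,\qquad \delta_{X,\Phi}(m):=\sup_{f}\frac{\|f-G_mf\|_X}{\sigma_m(f)_X}. \tag{1}$$

Temlyakov [16] proved that $\delta_{X,\Phi}(m)$ is bounded for the normalized Haar system, and for wavelet systems equivalent to it, in $L_p$ with $1<p<\infty$. Konyagin and Temlyakov [14] characterized all bases with this property. General biorthogonal systems were treated by Wojtaszczyk [17] and Oswald [15]; see [3] for later refinements. At the ends of the $L_p$ scale the greedy algorithm fails. For the Haar system $\mathcal H$, Oswald found

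$$\delta_{L_1,\mathcal H}(m)=\delta_{L_\infty,\mathcal H}(m)=3m+1 . \tag{2}$$

In [15, Remark 3] he observed that no other choice of a partial sum avoids a loss of order $m$, and he asked whether better methods of low complexity exist. The Chebyshev greedy algorithm [11, 4], which optimizes the coefficients on the index set chosen by $G_m$, also loses a factor of order $m$ on examples from [15].

Several lines of work bear on this question. DeVore, Petrushev and Yu [10] and Dahmen and Petrushev [9] developed the push-the-error algorithm, which attains optimal *rates* in the uniform norm for multilevel expansions in scaling functions. Binev and DeVore [5] compute near-best approximations when the competitors are restricted to trees.

The closest work is that of Guha and Harb [13], on vectors of length $N$ in $\ell_p$. For the Haar system they reach the factor $1+\varepsilon$ in polynomial time by dynamic programming on the dyadic tree. For other compactly supported wavelets the supports overlap and no longer form a tree. There they obtain the factor $\mathrm O(\log N)$ by thresholding, and the factor $1+\varepsilon$ in quasi-polynomial time. We know of no earlier polynomial-time method with a bounded factor for these systems in $L_1$ or $L_\infty$.

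We show that a bounded factor can be reached in nearly linear time, in every dimension, and without increasing the number of terms. Let $\Phi$ be a wavelet system on the torus $\mathbb T^d$ with bounded, compactly supported primal and dual generators (the precise assumptions are (W1) and (W2) in Section 3). Let $P_J$ be the projection onto the span $U_J$ of the first $J\ge1$ levels, and put $N=2^{Jd}$. For $p=1$ and $p=\infty$ we construct deterministic algorithms $\mathcal A_m:U_J\to\Sigma_m$ with

$$\|f-\mathcal A_mf\|_{L_p}\le C\,\sigma_m(f)_{L_p},\qquad f\in U_J,\quad m\ge1 . \tag{3}$$

The number of arithmetic operations and comparisons of real numbers is

$$\mathrm O(N\log^4N)\quad(p=\infty),\qquad \mathrm O(N\log^\gamma N)\quad(p=1). \tag{4}$$

The constants and $\gamma$ depend on the system, but not on $f$, $m$ or $J$. For arbitrary $f\in L_p$ it follows that

$$\|f-\mathcal A_mP_Jf\|_{L_p}\le\|f-P_Jf\|_{L_p}+C\sigma_m(f)_{L_p}. \tag{5}$$

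Section 2 contains estimates for general biorthogonal systems. The main one shows that a single Jackson inequality reduces $m$-term approximation of every individual $f$ to convex minimization. Section 3 applies this to $L_\infty$, and also to $BMO$. In $L_1$ the Jackson inequality is false, and Section 4 uses a different argument. We show there that greedy selection goes wrong only near a small set of points, and that the right choices near these points can be found by dynamic programming, although the supports overlap.

## 2 Abstract Estimates

In this section $I$ is finite, so best $m$-term approximations exist. We measure how well the convex hull of $\pm\Phi$ can be approximated by

$$D_{X,\Phi}(m):=\max_{1\le k\le m}\ k\sup_{\|\hat g\|_{\ell_1}\le1}\sigma_k(g)_X . \tag{6}$$

Fix $f\in X$ and $m$. For $\varepsilon>0$, put

$$H:=\{\lambda:\ |\hat f_\lambda|>M\varepsilon\},\qquad k:=m-\#H .$$

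Let $K_\varepsilon$ be the convex set of all $g\in X$ with

$$|\hat g_\lambda-\hat f_\lambda|\le M\varepsilon\ \ (\lambda\in H),\qquad |\hat g_\lambda|\le2M\varepsilon\ \ (\lambda\notin H),\qquad \sum_{\lambda\notin H}|\hat g_\lambda|\le2kM\varepsilon . \tag{7}$$

This set is empty if $k<0$.

**Theorem 1** *If $\varepsilon\ge\sigma_m(f)_X$, then $K_\varepsilon$ contains every best $m$-term approximation of $f$. Moreover, $\varepsilon_m(f):=\inf\{\varepsilon>0:\ \operatorname{dist}(f,K_\varepsilon)\le\varepsilon\}$ satisfies*

$$\varepsilon_m(f)\le\sigma_m(f)_X\le\bigl(1+2MD_{X,\Phi}(m)\bigr)\,\varepsilon_m(f). \tag{8}$$

**Proof.** Let $g\in\Sigma_m$ and $\|f-g\|_X\le\varepsilon$. Then $|\hat f_\lambda-\hat g_\lambda|\le M\varepsilon$ for all $\lambda$, so $\hat g_\lambda\ne0$ on $H$. Hence $g$ has at most $k$ nonzero coefficients outside $H$, each of modulus at most $2M\varepsilon$. This gives $g\in K_\varepsilon$ and the lower bound in (8).

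Conversely, let $g\in K_\varepsilon$ and $\|f-g\|_X\le\varepsilon$. By (6) and (7), some $h\in\Sigma_k$ lies within $2MD_{X,\Phi}(m)\varepsilon$ of $g-S_Hg$ (for $k=0$ the latter is zero). Since $S_Hg+h\in\Sigma_m$, the upper bound follows. $\square$

The next lemma says that greedy selection is reliable on any index set where the residual has small coefficients.

**Lemma 2** *Let $f=g+e$, $\Lambda'\subset I'\subset I$ and $t>0$. Assume that $|\hat e_\lambda|\le t/4$ on $I'$ and $|\hat g_\lambda|\ge t$ on $\Lambda'$. If $H$ consists of $\#\Lambda'$ indices of $I'$ with the largest $|\hat f_\lambda|$, then*

$$\sum_{\lambda\in I'\setminus H}|\hat g_\lambda|\le3\sum_{\lambda\in I'\setminus\Lambda'}|\hat g_\lambda| .$$

**Proof.** Choose a bijection $\lambda\mapsto\lambda'$ from $\Lambda'\setminus H$ onto $H\setminus\Lambda'$. Then

$$|\hat g_\lambda|\le|\hat f_\lambda|+t/4\le|\hat f_{\lambda'}|+t/4\le|\hat g_{\lambda'}|+t/2 .$$

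As $|\hat g_\lambda|\ge t$, this gives $|\hat g_\lambda|\le2|\hat g_{\lambda'}|$. Sum over $\lambda$ and use $I'\setminus H\subset(I'\setminus\Lambda')\cup(\Lambda'\setminus H)$. $\square$

Our convex problems will be solved by the method of Freund and Schapire [12], in the following form.

**Lemma 3** *Let $\Xi$ be a finite-dimensional compact convex set. Let $A:\Xi\to[-R,R]^n$ and $L:\Xi\to\mathbb R$ be affine, and put*

$$\Gamma(y,\xi):=\langle y,A\xi\rangle+L(\xi),\qquad \|y\|_{\ell_1}\le1,\quad\xi\in\Xi .$$

*For $0<\varepsilon\le R$, one can find $\bar y$ and $\bar\xi$ in these domains with*

$$\max_y\Gamma(y,\bar\xi)\le\min_\xi\Gamma(\bar y,\xi)+\varepsilon \tag{9}$$

*in $\mathrm O(R^2\varepsilon^{-2}\log 2n)$ rounds. A round consists of one minimization of $\Gamma(y,\cdot)$, one evaluation of $A$, and $\mathrm O(1)$ vector operations.*

**Proof.** Apply the multiplicative weights rule with parameter $\eta=\varepsilon/(2R)$ to the $2n$ signed unit vectors. For any sequence $a_1,\dots,a_T\in[-R,R]^n$, this rule computes $y_i$ in the $\ell_1$ unit ball from $a_1,\dots,a_{i-1}$. By [2, Theorem 2.1],

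$$\frac1T\sum_i\langle y_i,a_i\rangle\ge\Bigl\|\frac1T\sum_ia_i\Bigr\|_{\ell_\infty}-R\Bigl(\eta+\frac{\ln 2n}{\eta T}\Bigr).$$

Let $\xi_i$ minimize $\Gamma(y_i,\cdot)$, put $a_i=A\xi_i$, and take $T=\lceil\eta^{-2}\ln 2n\rceil$. The averages $\bar y$, $\bar\xi$ of the $y_i$, $\xi_i$ satisfy

$$\max_y\Gamma(y,\bar\xi)-\varepsilon\le\frac1T\sum_i\Gamma(y_i,\xi_i)\le\min_\xi\Gamma(\bar y,\xi).\qquad\square$$

## 3 Applications to wavelet systems in L_∞

On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ we use the maximum metric $|x-y|$, with closed balls $B(x,\delta)$. Let $I$ be the disjoint union of sets $I_j$, $j\ge0$, and write $|\lambda|=j$ for $\lambda\in I_j$. We call a biorthogonal system of functions $\Phi,\Psi$ a *local wavelet system* if the following conditions hold with constants $r,c_0\ge1$.

- **(W1)** Each $\lambda\in I_j$ has a position $x_\lambda\in\mathbb T^d$. A ball of radius $2^{-j}$ contains $x_\lambda$ for at most $c_0$ indices $\lambda\in I_j$. The functions $\phi_\lambda,\psi_\lambda$ vanish outside $B_\lambda:=B(x_\lambda,r2^{-j})$ and satisfy $|\phi_\lambda|\le c_0$, $|\psi_\lambda|\le c_02^{jd}$.
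- **(W2)** For each $j\ge1$ there are biorthogonal scaling functions $\theta_\kappa,\tilde\theta_\kappa$, $\kappa\in Z_j$, with positions $x_\kappa$, which satisfy the conditions of (W1) for level $j$ and give

$$P_jf:=\sum_{|\lambda|<j}\hat f_\lambda\phi_\lambda=\sum_{\kappa\in Z_j}\langle\tilde\theta_\kappa,f\rangle\theta_\kappa .$$

Every periodized biorthogonal wavelet system with dilation 2, finite filters and bounded, compactly supported generators is of this kind, once the constant function is included in $I_0$. Examples are the Haar and Daubechies systems, the systems of [7] with bounded generators, and their usual isotropic versions in $d$ variables. Systems with independent dilations in the different variables are not covered.

From now on, $C$ and the constants in $\mathrm O(\cdot)$ and $\asymp$ depend only on $d,r,c_0$. Let $U_j$ be the range of $P_j$, with $P_0=0$ and $Z_0=\emptyset$. For $s\in U_j$, let $[s]_j$ be its coefficient vector in the basis $\{\theta_\kappa,\ \kappa\in Z_j\}$. All $\psi_\lambda$ and $\tilde\theta_\kappa$ have $L_1$-norm at most $M:=c_0(2r)^d$, and the supports on one level have bounded overlap. Hence

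$$M^{-1}\|[s]_j\|_{\ell_\infty}\le\|s\|_{L_\infty}\le C\|[s]_j\|_{\ell_\infty}, \tag{10}$$

and the $P_j$ are uniformly bounded on $L_1$ and $L_\infty$. Since $P_J\Sigma_m\subset\Sigma_m$, for $f\in U_J$ and $p=1,\infty$ we have

$$\sigma:=\min_{g\in\Sigma_m\cap U_J}\|f-g\|_{L_p}\le C\sigma_m(f)_{L_p}. \tag{11}$$

We therefore use only indices with $|\lambda|<J$, and compare errors with $\sigma$. We may also assume $f\notin\Sigma_m$.

The matrices which convert $[s]_{j+1}$ into $[P_js]_j$ and $(\hat s_\lambda)_{\lambda\in I_j}$, and back, have $\mathrm O(1)$ nonzero entries in each row and column. These entries (the filter coefficients) are regarded as given. So the transform $[f]_J\mapsto\hat f$, its inverse and their transposes cost $\mathrm O(N)$ operations.

For $a\in\mathbb T^d$, the *grid with shift $a$* consists of the cubes $a+2^{-j}(z+[0,1)^d)$, $z\in\mathbb Z^d$, of levels $j\ge0$. They form a tree with root $\mathbb T^d$.

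**Theorem 4** *Let $\Phi$ be a local wavelet system, $f\in U_J$ and $m\ge1$. In $\mathrm O(N\log^4N)$ operations one can compute $\mathcal A_mf\in\Sigma_m$ with*

$$\|f-\mathcal A_mf\|_{L_\infty}\le C\sigma_m(f)_{L_\infty}.$$

We first bound the quantity (6). The rate below is that of the Jackson estimate for scaling functions in [10]. We need it for the wavelets themselves, with a fast construction. The proof combines Carathéodory's theorem with the one-third shift of the dyadic grid and a decomposition into rings as in [8].

**Lemma 5** *For $g\in U_J$ and $k\ge0$, one can compute in $\mathrm O(NJ)$ operations an $h\in\Sigma_k\cap U_J$ with*

$$\|g-h\|_{L_\infty}\le\frac{C}{k+1}\,\|\hat g\|_{\ell_1}. \tag{12}$$

**Proof.** It suffices to find, for each $t>0$, a polynomial with at most $C\|\hat g\|_{\ell_1}/t$ terms and error at most $Ct$. Indeed, if $t$ is a large constant multiple of $\|\hat g\|_{\ell_1}/(k+1)$, the number of terms is then less than $k+1$.

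Fix an integer $q$ with $2^q>6r$. The sets $2^{-i}\mathbb Z$ and $\frac13+2^{-i}\mathbb Z$ are at distance $2^{-i}/3$. So each $B_\lambda$ lies in a cube $Q'_\lambda$ of level $\max(|\lambda|-q,0)$ from a grid with shift in $\{0,\frac13\}^d$. After splitting $g$ into $2^d$ parts, we may assume that one grid serves for all its terms. We attach the term $\hat g_\lambda\phi_\lambda$ to $Q'_\lambda$ and give it the weight $|\hat g_\lambda|$. Each cube receives $\mathrm O(1)$ terms. Put $w:=\|\hat g\|_{\ell_1}$.

Let $\mathcal T$ be the set of cubes $Q$ with $\sum_{Q'_\lambda\subset Q}|\hat g_\lambda|>t$. Discard all terms attached to cubes outside $\mathcal T$. The maximal such cubes are disjoint, and each contains weight at most $t$. The resulting error is therefore at most $c_0t$.

The tree $\mathcal T$ has at most $w/t$ leaves. It thus splits into at most $2w/t$ descending paths in which each cube but the last has exactly one child in $\mathcal T$. Cut each path into segments, starting from the top and ending a segment as soon as its weight exceeds $t$. This gives at most $3w/t$ segments $Q_1\supset\dots\supset Q_l$, in each of which $Q_1,\dots,Q_{l-1}$ together carry weight at most $t$. The rings $Q_1\setminus Q_l$ are pairwise disjoint, because any other segment that starts inside $Q_1$ starts inside $Q_l$.

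In each segment, keep the terms attached to $Q_l$. Let $u$ be the sum of the other terms of the segment, and suppose $u\neq0$. If $Q_l$ has level $i$, then $u\in U_{i+q}$. The restriction of an element of this space to $Q_l$ is determined by $n_0=\mathrm O(1)$ of its scaling coefficients. Now $u$ is a convex combination of the functions $\|\hat u\|_{\ell_1}\operatorname{sign}(\hat u_\lambda)\phi_\lambda$ with $\hat u_\lambda\ne0$. By Carathéodory's theorem, a convex combination $u'$ of at most $n_0+1$ of them has the same $n_0$ coefficients. Then $u-u'$ vanishes outside $Q_1\setminus Q_l$ and is bounded by $2c_0t$.

Replace each $u$ by $u'$. As the rings are disjoint, this adds at most $2c_0t$ to the error, and $\mathrm O(w/t)$ terms remain.

For one wavelet, the $n_0$ coefficients are found in $\mathrm O(J)$ operations, since on each intermediate level only $\mathrm O(1)$ coefficients near $Q_l$ are needed. The Carathéodory reduction can process the terms one at a time, at cost $\mathrm O(1)$ each. $\square$

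**Proof of Theorem 4.** Let $\tau>0$ be the $(m+1)$-st largest of the $|\hat f_\lambda|$. Then

$$\tau/M\le\sigma\le\|f-G_mf\|_{L_\infty}\le CJ\tau .$$

We try $\varepsilon=2^i\tau/M$ for $i=0,1,\dots$, and form $H$, $k$ and $K_\varepsilon$ for the space $X=U_J$. Values with $k<0$ are skipped. Otherwise we apply Lemma 3 with $\Xi=K_\varepsilon$, $Ag=[f-g]_J$ and $L=0$.

For $g\in K_\varepsilon$, all wavelet coefficients of $f-g$ are at most $3M\varepsilon$ in modulus. We can therefore take $R=CJ\varepsilon$, and $\mathrm O(J^3)$ rounds suffice.

In each round, a transposed transform writes $\Gamma(y,g)$ as a constant plus $\sum_\lambda z_\lambda\hat g_\lambda$. To minimize this over (7), put $\hat g_\lambda=\hat f_\lambda-M\varepsilon\operatorname{sign}z_\lambda$ on $H$. Put $\hat g_\lambda=-2M\varepsilon\operatorname{sign}z_\lambda$ at the $k$ indices outside $H$ with the largest $|z_\lambda|$, and $\hat g_\lambda=0$ elsewhere. With linear-time selection, a round costs $\mathrm O(N)$.

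By (9) and (10), we obtain $\bar g\in K_\varepsilon$ with

$$\|[f-\bar g]_J\|_{\ell_\infty}\le M\operatorname{dist}(f,K_\varepsilon)+\varepsilon .$$

We stop as soon as the left side is at most $(M+1)\varepsilon$. By Theorem 1, this happens no later than at the first $\varepsilon\ge\sigma$. So the final $\varepsilon$ is at most $2\sigma$, and $\mathrm O(\log 2J)$ values are tried.

Finally, apply Lemma 5 to $\bar g-S_H\bar g$. By (7), the resulting $h\in\Sigma_k$ has error at most $C\varepsilon$. Thus $\mathcal A_mf:=S_H\bar g+h$ belongs to $\Sigma_m$ and satisfies $\|f-\mathcal A_mf\|_{L_\infty}\le C\sigma$. Now use (11). $\square$

**Remark 1.** For the univariate Haar system, $\delta_{BMO,\mathcal H}(m)\asymp m$ and $\delta_{dBMO,\mathcal H}(m)\asymp\sqrt{\log m}$ by [15, Theorem 9], where $dBMO$ is the dyadic space. Both norms lie between $\|\hat f\|_{\ell_\infty}$ and $2\|f\|_{L_\infty}$, see [15, (38), (39)]. So (12) holds in these norms, too. Minimizing $\|f-g\|_X$ over $K_\varepsilon$ and applying Lemma 5 as above therefore gives a near-best element of $\Sigma_m\cap U_J$ in both spaces. We make no claim about the cost of these convex minimizations.

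**Remark 2.** This approach fails in $L_1$. The average $g$ of $2m$ normalized Haar functions of one level has $\|\hat g\|_{\ell_1}=1$ and $\sigma_m(g)_{L_1}\ge1/2$. So the quantity (6) grows linearly.

## 4 Applications to wavelet systems in L_1

**Theorem 6** *Let $\Phi$ be a local wavelet system, $f\in U_J$ and $m\ge1$. In $\mathrm O(N\log^\gamma N)$ operations, where $\gamma=\gamma(d,r,c_0)$, one can compute $\mathcal A_mf\in\Sigma_m$ with*

$$\|f-\mathcal A_mf\|_{L_1}\le C\sigma_m(f)_{L_1}.$$

We shall encode approximations by tree-shaped objects called plans. Every plan yields an approximation (Lemma 7), some plan is near-best (Lemma 8), and plans can be searched recursively. Dynamic programming over rounded scaling coefficients appears in [13]. Averaging over shifts of the grid is an idea from Arora's work on geometric optimization [1].

We pass to the $L_1$ normalization: on level $j$, multiply $\phi_\lambda,\theta_\kappa$ by $2^{jd}$ and divide $\psi_\lambda,\tilde\theta_\kappa$ by $2^{jd}$. Write $\|\cdot\|$ for the $L_1$-norm, and put $|s|_j:=\|[s]_j\|_{\ell_1}$ for $s\in U_j$. Then $|s|_j\asymp\|s\|$, and

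$$\|\phi_\lambda\|\le C,\qquad|\hat v_\lambda|\le c_0\int_{B_\lambda}|v|,\qquad|P_jv|_j+\sum_{\lambda\in I_j}|\hat v_\lambda|\le C\|v\|. \tag{13}$$

Fix a shifted grid. Let $Q_\lambda$ be the cube of level $|\lambda|$ that contains $x_\lambda$. For a cube $Q$, put

$$I(Q):=\{\lambda:\ |\lambda|<J,\ Q_\lambda\subset Q\}.$$

Let $H(Q,k)$ consist of the first $k$ elements of $I(Q)$ in a fixed ordering by decreasing $|\hat f_\lambda|$.

A *cell* of level $j\le J$ is a nonempty union $W$ of cubes of level $j$ with diameter at most $21r2^{-j}$. The level is part of the data of the cell. For $j<J$, put

$$I_W:=\{\lambda\in I_j:\ x_\lambda\in W\},\qquad I_W^*:=\{\lambda\in I_j:\ \operatorname{dist}(x_\lambda,W)\le2r2^{-j}\}.$$

For $j=J$, let both sets be empty.

A *plan* is a rooted tree with two kinds of nodes, cells and *terminal cubes*. The root is $\mathbb T^d$, as a node of level 0 of either kind. Terminal cubes and cells of level $J$ are leaves. The children of a cell $W$ of level $j<J$ are nodes of level $j+1$ which partition $W$. So each index belongs to exactly one of the sets $I_W$, $I(Q)$ of the plan. The nodes carry the following data.

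- A terminal cube $Q$ carries an integer $0\le k_Q\le\#I(Q)$ and a polynomial $g_Q\in V_{H(Q,k_Q)}$. Its *size* is $k_Q$, and its *cost* is $|S_{I(Q)}f-g_Q|_J$.
- A cell $W$ of level $j$ carries a set $\Lambda_W\subset I_W^*$ and a *state* $s_W$. The state is a combination of those $\theta_\kappa$, $\kappa\in Z_j$, with $\operatorname{dist}(x_\kappa,W)\le r2^{-j}$.

Let $s_W^+$ be the sum of the states of those children of $W$ which are cells. We require

$$\langle\psi_\lambda,s_W^+\rangle=0,\qquad\lambda\in I_j\setminus(I_W\cup\Lambda_W). \tag{14}$$

The size of $W$ is $\#\Lambda_W$, and its cost is

$$|s_W-P_js_W^+|_j+\sum_{\lambda\in I_W\setminus\Lambda_W}|\hat f_\lambda-\langle\psi_\lambda,s_W^+\rangle| . \tag{15}$$

The size and cost of a plan are the sums over its nodes.

The states describe the residual locally. By (14), a cell pays one term for each foreign coefficient that it disturbs. This makes different branches independent of each other.

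**Lemma 7** *From a plan of size at most $m$ and cost at most $\beta$, one can compute in $\mathrm O(N)$ operations an $h\in\Sigma_m$ with $\|f-h\|\le C\beta$.*

**Proof.** Let $s_j$ be the sum of all states of level $j$, with $s_{J+1}=0$. Put

$$u:=\sum_{j=0}^J(s_j-P_js_{j+1}),\qquad v:=u+\sum_{Q\text{ terminal}}(S_{I(Q)}f-g_Q).$$

Then $v\in U_J$ and $\|v\|\le C\beta$. Downward induction on $i$ gives $P_i\sum_{j\ge i}(s_j-P_js_{j+1})=s_i$. For $\lambda\in I_j$, the functional $\psi_\lambda$ vanishes on $U_j$ and is unchanged by composition with $P_{j+1}$. Therefore

$$\hat u_\lambda=\langle\psi_\lambda,s_{j+1}\rangle=\sum_{W\text{ of level }j}\langle\psi_\lambda,s_W^+\rangle .$$

Let $\Lambda$ be the union of all $\Lambda_W$ and $H(Q,k_Q)$, so that $\#\Lambda\le m$. Consider $\lambda\notin\Lambda$. If $\lambda\in I(Q)$ for a terminal $Q$, then $\hat u_\lambda=0$ by (14), and $\hat v_\lambda=\hat f_\lambda$. If $\lambda\in I_W$, then (14) gives $\hat v_\lambda=\langle\psi_\lambda,s_W^+\rangle$. Thus $\sum_{\lambda\notin\Lambda}|\hat f_\lambda-\hat v_\lambda|\le\beta$. For $h:=S_\Lambda(f-v)$ we obtain

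$$\|f-h\|=\Bigl\|v+\sum_{\lambda\notin\Lambda}(\hat f_\lambda-\hat v_\lambda)\phi_\lambda\Bigr\|\le C\beta .$$

The coefficients of $h$ are read off from the formulas above. $\square$

We next restrict the numbers and the shifts to small sets. Let $\tau>0$ now be the sum of all but the $m$ largest $|\hat f_\lambda|$. By (13),

$$\sigma\le C\tau,\qquad\tau\le CJ\sigma . \tag{16}$$

Let $F$ be the set of numbers $\tau N^{-2}(1+1/J)^i$, $i=0,1,\dots$, which do not exceed $c_1\tau$. Every number that we round below is at most $C\sigma$, with $C$ independent of $c_1$. We fix the constant $c_1$ so large that all these numbers are at most $\max F$. Then $\#F=\mathrm O(J^2)$. A state is *discrete* if the moduli of its nonzero coefficients lie in $F$.

We use only the $2J+1$ shifts $a=\frac{\nu}{2J+1}(1,\dots,1)$, $0\le\nu\le2J$. For $0\le i\le J$, let $\omega_a(x,i)$ be the number of $j\in\{i,\dots,J\}$ for which $B(x,5r2^{-j})$ is not contained in a single cube of level $i$.

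For given $j$, this can happen only if $2^i\nu/(2J+1)$ lies, modulo 1, in one of $d$ fixed arcs of length $10r2^{i-j}$. As $2J+1$ is odd, these $2J+1$ points are equally spaced. Hence

$$\frac1{2J+1}\sum_a\omega_a(x,i)\le d\sum_{j=i}^J\Bigl(10r2^{i-j}+\frac1{2J+1}\Bigr)\le C . \tag{17}$$

**Lemma 8** *For one of these shifts there is a plan with discrete states, size at most $m$, and cost at most $C\sigma$.*

**Proof.** Write $f=g+e$ with $g\in\Sigma_m\cap U_J$ and $\|e\|=\sigma$.

*Step 1. Spare terms and exceptional points.* Let $b\ge1$ be a constant, to be fixed in Step 4. List the nonzero terms of $g$ by increasing $|\hat g_\lambda|$, and remove the longest initial part whose moduli sum to at most $b\sigma$. Let $k$ be the number of removed terms, and let $\Lambda'$ index the others. Then

$$\#\Lambda'\le m-k,\qquad\sum_{\lambda\notin\Lambda'}|\hat g_\lambda|\le b\sigma . \tag{18}$$

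If $\Lambda'=\emptyset$, then $\|f\|\le Cb\sigma$, and a terminal root with $k_Q=0$ is the required plan. Otherwise, $t:=\min_{\lambda\in\Lambda'}|\hat g_\lambda|$ satisfies $(k+1)t>b\sigma$.

Go through the balls $B_\lambda$ with $|\hat e_\lambda|>t/4$ in order of increasing radius. Select each ball that is disjoint from those selected earlier. Let $Y$ be the set of selected centers, and put $\rho(x):=\operatorname{dist}(x,Y)$. By (13), the integral of $|e|$ over each selected ball exceeds $t/(4c_0)$. Every ball in the list meets a selected ball of no larger radius. Therefore

$$\#Y\le\frac{4c_0(k+1)}{b},\qquad\text{and}\qquad|\hat e_\lambda|\le t/4\ \text{ whenever }\ \rho(x_\lambda)>2r2^{-|\lambda|}. \tag{19}$$

If $Y=\emptyset$, take a terminal root $Q$ with $k_Q=\#\Lambda'$ and $g_Q=S_{H(Q,k_Q)}g$. Its cost is at most $Cb\sigma$ by Lemma 2 and (18). From now on, assume $Y\ne\emptyset$.

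*Step 2. The tree.* For $0\le j\le J$, put

$$\Omega_j:=\{x:\rho(x)<10r2^{-j}\},\qquad E_j:=\{x:\rho(x)\le2^{-j}\},$$

and let $E_{J+1}:=\emptyset$. The connected components of the sets $\Omega_j$ form a tree under inclusion, with root $\Omega_0=\mathbb T^d$. Call a component $\Delta$ of $\Omega_j$ *simple* if $\operatorname{diam}(Y\cap\Delta)\le2^{-j}$, and *crowded* otherwise. Let $i(\Delta)$ be the largest level at which $\Delta$ or one of its ancestors is crowded, with $i(\Delta)=0$ if there is no such level. None of this depends on the shift.

Given a shift, call a cube of level $j$ *inner* if it is contained in $\Omega_j$. The parent of an inner cube is inner, and so is every cube of level $j$ that meets $E_j$. The terminal cubes of our plan are the non-inner cubes with an inner parent. The cells are obtained by grouping the inner cubes of each level. Two of them belong to the same cell if they lie in the same component $\Delta$ and in the same cube of level $i(\Delta)$.

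A cell in a crowded component is a single cube. A simple component of level $j$ has diameter at most $21r2^{-j}$, and it has the same value $i(\Delta)$ as its parent. So every cell has admissible diameter, and every cell of positive level lies in one cell of the preceding level. We have thus defined the tree of a plan.

If $Q$ is terminal of level $j$, then

$$8r\le2^j\rho(x)\le21r\qquad\text{whenever }\operatorname{dist}(x,Q)\le r2^{-j}. \tag{20}$$

For $\lambda\in I(Q)$ the cube $Q_\lambda$ is not inner, so $\rho(x_\lambda)\ge9r2^{-|\lambda|}$. By (19),

$$|\hat e_\lambda|\le t/4,\qquad\lambda\in I(Q). \tag{21}$$

*Step 3. The shift.* Lemma 9 below gives the volume estimate

$$\sum_{j}\ \sum_{\Delta\text{ crowded of level }j}2^{jd}|\Delta|\le C\,\#Y. \tag{22}$$

Hence the crowded components contain $\mathrm O(\#Y)$ cells in total. They also have $\mathrm O(\#Y)$ children, since a component of level $j+1$ has volume at least $2^{-jd}$.

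A simple component of level less than $J$ has exactly one child, which contains the same points of $Y$. So the simple components split into maximal descending chains. Each chain starts at the root or at a child of a crowded component, and there are thus $\mathrm O(\#Y)$ chains. On a chain, $i(\Delta)$ has a constant value $i$, and we fix a point $y\in Y$ that belongs to all its members.

Call a member of level $j$ *good* if $B(y,5r2^{-j})$ lies in one cube of level $i$. All other components, simple or crowded, are *bad*. A chain has at most $\omega_a(y,i)$ bad members, and each contains $\mathrm O(1)$ cells. By (17), the number of cells in bad components has mean $\mathrm O(\#Y)$ over the shifts.

Also by (17), the quantity

$$\Theta_a:=\int|e(x)|\sum_{0\le j\le J:\ 8r\le2^j\rho(x)\le21r}\omega_a(x,j)\,dx$$

has mean $\mathrm O(\sigma)$, because the inner sum has at most two terms. By Markov's inequality, we can fix a shift for which both quantities are at most three times their means.

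We shall use the following property of a cell $W$ of level $j<J$ in a good component $\Delta$:

$$\text{if }x\in E_{j+1}\text{ and }|x-x'|\le2r2^{-j},\text{ then }\ x\in W\iff x'\in W. \tag{23}$$

To see this, suppose that one of the two points is in $W$. Take $y'\in Y$ with $|x-y'|\le2^{-j-1}$. Both points lie within $\frac52r2^{-j}$ of $y'$. So $y'\in\Delta$, and $|y-y'|\le2^{-j}$. The cubes of level $j$ containing $x$ and $x'$ therefore lie in $B(y,5r2^{-j})$. This ball is contained in $\Delta$ and in one cube of level $i(\Delta)$. Hence both cubes belong to the same cell.

*Step 4. The data and the size.* For a terminal cube, put

$$k_Q:=\#(\Lambda'\cap I(Q)),\qquad g_Q:=S_{H(Q,k_Q)}g .$$

For a cell $W$ of level $j$, put $\Lambda_W:=\Lambda'\cap I_W$ if its component is good, and $\Lambda_W:=I_W^*$ if it is bad. Define

$$\tilde s_W:=P_j(e\chi_{W\cap E_j}).$$

The state $s_W$ is obtained by rounding each scaling coefficient of $\tilde s_W$ toward zero, to the nearest element of $\{0\}\cup F\cup(-F)$.

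If $\lambda\in I_j$ and $\langle\psi_\lambda,s_W^+\rangle\ne0$, the support conditions give a point $x\in W\cap E_{j+1}$ with $|x-x_\lambda|\le2r2^{-j}$. So $\lambda\in I_W^*$, and in a good component even $\lambda\in I_W$ by (23). This proves (14).

By Step 3, the size of the plan is at most $\#\Lambda'+c_2\#Y$, where $c_2\ge1$ does not depend on $b$. Take $b:=8c_0c_2$. By (18) and (19), the size is at most $m-k+(k+1)/2<m+1$, and hence at most $m$.

*Step 5. The cost of the cells.* We first evaluate (15) with the unrounded states. The cells of level $j+1$ cover $E_{j+1}$, so $\tilde s_W^+=P_{j+1}(e\chi_{W\cap E_{j+1}})$. It follows that

$$\tilde s_W-P_j\tilde s_W^+=P_j\bigl(e\chi_{W\cap(E_j\setminus E_{j+1})}\bigr).$$

The sets $W\cap(E_j\setminus E_{j+1})$ are pairwise disjoint as $W$ runs over the cells of all levels. By (13), the first terms in (15) sum to at most $C\sigma$.

The second terms occur only in good components. For $\lambda\in I_W\setminus\Lambda_W$ we have $\lambda\notin\Lambda'$, and $B_\lambda\cap E_{j+1}\subset W$ by (23). Hence

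$$|\hat f_\lambda-\langle\psi_\lambda,\tilde s_W^+\rangle|\le|\hat g_\lambda|+c_0\int_{B_\lambda\setminus E_{j+1}}|e| .$$

On $B_\lambda\setminus E_{j+1}$ we have $1/2<2^j\rho<11r$. So each point occurs for $\mathrm O(1)$ levels, and for $\mathrm O(1)$ indices on each level. With (18), these terms also sum to at most $C\sigma$.

For the rounding error we have $|s_W-\tilde s_W|_j\le J^{-1}|\tilde s_W|_j+C\tau N^{-2}$. On each level, $\sum_W|\tilde s_W|_j\le C\sigma$, and a plan has at most $2N$ nodes. By (16), the rounding errors sum to at most $C\sigma$. A state enters only the cost of its own cell and that of the parent. By (13), rounding therefore adds at most $C\sigma$ to the cost.

*Step 6. The cost of the terminal cubes.* In view of (21), Lemma 2 applies on each $I(Q)$. It shows that the cost of $Q$ is at most

$$C\|S_{I(Q)}e\|+C\sum_{\lambda\in I(Q)\setminus\Lambda'}|\hat g_\lambda| .$$

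The second terms sum to at most $C\sigma$ by (18). For the first, let $Q$ have level $j$ and write

$$S_{I(Q)}e=(P_J-P_j)(e\chi_Q)+\sum_{j\le|\lambda|<J}\Bigl(\int e(x)\bigl(\chi_Q(x_\lambda)-\chi_Q(x)\bigr)\psi_\lambda(x)\,dx\Bigr)\phi_\lambda .$$

If an integrand is nonzero at $x$, then $B(x,r2^{-|\lambda|})$ meets both $Q$ and its complement. In that case (20) applies to $x$, and the level $|\lambda|$ is counted by $\omega_a(x,j)$. For fixed $x$, $j$ and $|\lambda|$ there are $\mathrm O(1)$ such pairs $(Q,\lambda)$. Since the terminal cubes are disjoint,

$$\sum_Q\|S_{I(Q)}e\|\le C\sigma+C\Theta_a\le C\sigma .$$

This proves Lemma 8, subject to (22). $\square$

The missing estimate is a packing argument of the kind used for well-separated pairs [6].

**Lemma 9** *Inequality (22) holds for every finite nonempty set $Y\subset\mathbb T^d$.*

**Proof.** Choose subsets $Y_0\subset Y_1\subset\dots$ of $Y$ such that $Y_l$ is maximal with all mutual distances greater than $2^{-l}$. Every point of $Y$ is within $2^{-l}$ of $Y_l$. Let $l(y)$ be the first $l$ with $y\in Y_l$.

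Let $x$ lie in a crowded component $\Delta$ of level $j$, and take $y_0\in Y\cap\Delta$ with $|x-y_0|<10r2^{-j}$. Some point of $Y\cap\Delta$ is farther than $2^{-j-1}$ from $y_0$. As $\Delta$ is connected, this point can be reached from $y_0$ within $Y$ by steps shorter than $20r2^{-j}$. So there is a $y_1\in Y$ with

$$2^{-j-1}<|y_1-y_0|\le21r2^{-j}.$$

Replace $y_0,y_1$ by nearest points of $Y_{j+2}$. These are distinct, at most $22r2^{-j}$ apart, and within $32r2^{-j}$ of $x$. Let $y$ be the one with the larger value of $l(\cdot)$. Both points lie in $Y_{l(y)}$, so $2^{-l(y)}<22r2^{-j}$. Also $l(y)\le j+2$.

Thus the crowded components of level $j$ are covered by the balls $B(y,32r2^{-j})$ with $y\in Y$ and $|l(y)-j|\le C$. Each $y$ contributes $\mathrm O(1)$ to the left side of (22). $\square$

On terminal cubes we need an approximate form of the Chebyshev greedy algorithm. For $\varepsilon>0$, let $k^*(Q,\varepsilon)$ be the least $k$ such that $|S_{I(Q)}f-h|_J\le\varepsilon$ for some $h\in V_{H(Q,k)}$.

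**Lemma 10** *There is a constant $c_3\ge1$ with the following property. For a cube $Q$ of level $j$ and $\varepsilon>0$, one can compute $k\le k^*(Q,\varepsilon)$ and $h\in V_{H(Q,k)}$ with*

$$|S_{I(Q)}f-h|_J\le c_3\varepsilon \tag{24}$$

*in $\mathrm O((2^{(J-j)d}+J)J^4)$ operations.*

**Proof.** We may assume $I(Q)\neq\emptyset$. Fix a trial value $k$, and write $H=H(Q,k)$ and $u=S_{I(Q)}f$. Put

$$Z':=\{\kappa\in Z_J:\ \operatorname{dist}(x_\kappa,Q)\le2r2^{-j}\},\qquad I':=\{\lambda\notin H:\ |\lambda|<J,\ \operatorname{dist}(B_\lambda,Q)\le3r2^{-j}\}.$$

Both sets have $\mathrm O(2^{(J-j)d}+J)$ elements. Every element of $V_{I(Q)}$ has the form $v_y:=\varepsilon\sum_{\kappa\in Z'}y_\kappa\theta_\kappa$. For every $y$, the wavelet coefficients of $v_y-u$ vanish outside $H\cup I'$. Apply Lemma 3 to

$$\Gamma(y,\xi):=\sum_{\lambda\in I'}\xi_\lambda\langle\psi_\lambda,v_y-u\rangle,\qquad\xi\in[-1,1]^{I'}.$$

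By (13) we can take $R=CJ\varepsilon$, so there are $\mathrm O(J^3)$ rounds. Each needs a transform and its transpose near $Q$, at cost $\mathrm O(2^{(J-j)d}+J)$. Put $h:=S_H(u-v_{\bar y})$.

If $k\ge k^*(Q,\varepsilon)$, there is a $y$ in the $\ell_1$ unit ball with $u-v_y\in V_H$, that is, with $\Gamma(y,\cdot)=0$. Then (9) gives

$$\sum_{\lambda\notin H}|\langle\psi_\lambda,u-v_{\bar y}\rangle|=-\min_\xi\Gamma(\bar y,\xi)\le\varepsilon .$$

Since $|v_{\bar y}|_J\le\varepsilon$, inequality (24) follows with a suitable $c_3$.

Accept the trial value $k$ if (24) holds. All $k\ge k^*(Q,\varepsilon)$ are accepted, among them $k=\#I(Q)$. In $\mathrm O(J)$ trials, bisection finds an accepted $k$ such that $k=0$ or $k-1$ is rejected. This $k$ is at most $k^*(Q,\varepsilon)$. $\square$

**Proof of Theorem 6.** For each of the $2J+1$ shifts we fill a table, from level $J$ up to the root.

For a cube $Q$ and a budget $\beta\in F$, let $\mu(Q,\beta)$ be the integer given by Lemma 10 with $\varepsilon=\beta/c_3$. It is the size of a terminal node of cost at most $\beta$.

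For a cell $W$, a discrete state $s_W$ and $\beta\in F$, consider all ways of choosing the children of $W$, discrete states for those which are cells, a budget in $F$ for each child, and a set $\Lambda_W\subset I_W^*$. Admit a choice if (14) holds and the cost (15) plus the budgets of the children is at most $\beta$. Let $\mu(W,s_W,\beta)$ be the minimum, over admitted choices, of $\#\Lambda_W$ plus the table entries of the children. If no choice is admitted, the entry is $+\infty$.

By induction, every finite entry is the size of a subtree with data whose cost is at most the budget. This subtree can be recovered from the stored choices. Among all root entries that are at most $m$, over all shifts, we take one with the least budget. We let $\mathcal A_mf$ be the polynomial that Lemma 7 produces from the corresponding plan.

It remains to show that such an entry exists with budget at most $C\sigma$. Take the plan of Lemma 8 and assign budgets from the leaves upward. A terminal cube receives $c_3$ times its cost, rounded up to $F$. A cell receives its cost plus the budgets of its children, rounded up to $F$. By Lemma 10 and induction, each corresponding table entry is at most the size of the subtree at that node. In particular, the root entry is at most $m$.

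Rounding replaces $x$ by at most $(1+1/J)x+\tau N^{-2}$. There are $J+1$ levels and at most $2N$ nodes. By (16), all assigned budgets are therefore at most

$$(1+1/J)^{J+1}\bigl(C\sigma+2\tau/N\bigr)\le C\sigma .$$

Lemma 7 and (11) now give the error bound.

Finally, each grid has $\mathrm O(N)$ cells. A cell has $\mathrm O(1)$ possible sets of children and $\mathrm O(1)$ possible sets $\Lambda_W$. A choice of states and budgets consists of $\mathrm O(1)$ numbers from sets of size $\mathrm O(J^2)$, and is checked in $\mathrm O(1)$ operations. The entries for cells thus cost $\mathrm O(NJ^{C})$ operations. So do the entries for cubes, by Lemma 10. Summing over the shifts completes the proof. $\square$

**Remark 3.** In the respective normalizations, $\|[s]_J\|_{\ell_p}\asymp\|s\|_{L_p}$ for $p=1,\infty$. Theorems 4 and 6 therefore hold as well for the discrete wavelet transforms of these systems, with errors measured in $\ell_\infty$ or $\ell_1$. This is the setting of [13], where they replace the factor $\mathrm O(\log N)$ by a constant. We have not optimized the constants. The exponent $\gamma$ is large and grows with the dimension and the size of the supports, so Theorem 6 is a complexity result rather than a practical procedure. We do not know whether (3) can be achieved in $\mathrm O(N)$ operations for all local wavelet systems.
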